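# Secure Modulo Sum with Sublinear Local Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several players use a memoryless multiple access channel (MAC) with finite input alphabets, and a receiver must learn the finite-field sum of their uniform messages and nothing else. We determine the capacity of every such channel when the players' local randomness is sublinear in the block length. It is the largest uniform-input mutual information of a subchannel whose output law depends only on a sum of its inputs over a finite field. Randomness of rate $r$ adds at most $Kr^\alpha$, where $K,\alpha>0$ depend on the channel. When the players have equal single-user capacities, the same quantity decides whether the unrestricted capacity reaches the single-user bound. For Gaussian MACs with finite constellations our formula gives zero. For two binary players in the high-SNR limit, the two random bits per secure bit used by Hayashi's code are optimal. An example shows that $\alpha=1$ is impossible in general.

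## I. Introduction

Secure computation of a sum is a basic cryptographic task, and a MAC can provide it without secret keys. In Hayashi's formulation [1], players $A_1,\dots,A_c$ hold independent uniform messages $M_i\in\mathbb F_q^k$. The receiver has to recover $S=M_1+\dots+M_c$ while learning nothing about any proper subset of the messages. The best rate is the secure modulo sum capacity $C_{\rm SMS}(W)$.

Two theorems are proved in [1]. The first treats channels that are symmetric under an action of $\mathbb F_q^l$. There a deterministic linear code is secure and attains the single-user bound. The second gives an achievable rate for general channels, such as the Gaussian MAC
$$Y=E(X_1+\dots+X_c)+N. \tag{1}$$
Its code gives each player a private scramble variable, whose length is in general linear in the block length. We ask how far the first theorem can be extended, and whether a better code could do without the scramble variables.

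The answers are governed by a single-letter quantity $C_{\rm add}(W)$, which can be found by a finite search. For every MAC with finite input alphabets we prove the following.

- With sublinear local randomness, the capacity is exactly $C_{\rm add}(W)$. The converse covers arbitrary nonlinear codes, holds under weak secrecy, and is uniform in $q$.
- If all players have the same single-user capacity $C$, then $C_{\rm SMS}(W)=C$ if and only if $C_{\rm add}(W)=C$. This statement puts no limit on randomness.

The known secure codes for Gaussian channels [1]–[4] all randomize. Nazer and Gastpar [5] showed that linear codes are optimal for computing sums over linear MACs. Goldenbaum, Boche and Poor [6] showed that such structure can also replace local randomness against an external eavesdropper. These results say that algebraic structure is sufficient, and our contribution is its necessity. Converses for modulo sums are known for particular channels [7]. The necessary amount of randomness has been determined for the wiretap channel [8] and for secure summation over noiseless links [9], [10]. We know of no earlier converse that derives an algebraic structure of a general MAC from the existence of such a code.

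Some of our tools are borrowed. Exact independence and functional dependence relations are known to force an abelian group [11]–[13]. Conditioning on a few random coordinates is a device from [14], [15]. Our last example adapts the geometric construction of Alon, Moitra and Sudakov [16], which builds on work of Fox and Loh. The main new step builds, from an arbitrary code, an approximately additive word over an alphabet of bounded size.

Section II fixes notation. Section III states the main theorems and reduces them to one inequality, which is proved in Section IV. Section V treats the Gaussian MAC and two other channels.

## II. Notations

Logarithms are natural, $h$ is the binary entropy, and $[c]=\{1,\dots,c\}$ with $c\ge2$. The MAC assigns to each $x\in\mathcal X_1\times\dots\times\mathcal X_c$ a distribution $W_x$ on $\mathcal Y$. The sets $\mathcal X_i$ are finite, while $\mathcal Y$ may be continuous.

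Let $\mathcal Z$ be the finite set of distinct distributions $W_x$, and write $\zeta(x)$ for $W_x$ regarded as a letter of $\mathcal Z$. For a distribution $Q$ on $\mathcal Z$, put $J(Q)=I(Z;Y)$, where $Z\sim Q$ and $Y$ is drawn from $Z$.

Bold letters denote $n$ channel uses. In particular, $\mathbf Z$ has entries $Z_t=\zeta(X_{1,t},\dots,X_{c,t})$, and $\mathbf Y$ depends on the inputs only through $\mathbf Z$. An arrow collects all players, and the subscript $-i$ omits player $i$. For $T\subset[n]$ we write $F_T=(F_t)_{t\in T}$.

The symbol $K$ denotes positive constants that depend only on $W$ and may change from line to line. "Bounded" means at most such a constant.

Let $\operatorname{err}(F|F')$ be the least error probability in guessing $F$ from $F'$. If $F$ has a bounded number of values, then
$$\operatorname{err}(F|F')\le H(F|F')\le K\sqrt{\operatorname{err}(F|F')}. \tag{2}$$
The first inequality follows from $1-\max_fP(f)\le H(P)$, and the second from Fano's inequality. Appendix A proves three more standard facts.

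**Lemma 1.** For distributions $Q,Q'$ on $\mathcal Z$,
$$H(Q)\le K\sqrt{J(Q)}, \tag{3}$$
$$|J(Q)-J(Q')|\le K\|Q-Q'\|_1^{1/2}. \tag{4}$$
Let $A,B,F$ be finite random variables, with $A$ and $B$ independent. If $A'$ is a function of $A$ and $B'$ is a function of $B$, then
$$H(F|A',B')\le H(F|A,B')+H(F|A',B). \tag{5}$$

## III. Secure Modulo Sum Capacity with Limited Randomness

Player $A_i$ sends $\mathbf X_i=\phi_i(M_i,L_i)$. The message $M_i$ is uniform on $\mathbb F_q^{k_n}$, the scramble variable $L_i$ is finite and private, and all these variables are independent. As in [1], a sequence of codes achieves the rate $\limsup_n \frac{k_n}{n}\log q$ if the error probability in decoding $S$ tends to zero and
$$I(\mathbf Y;(M_i)_{i\in\mathcal J})\to0\quad\text{for every }\mathcal J\subsetneq[c]. \tag{6}$$
The supremum over codes and prime powers $q$ is $C_{\rm SMS}(W)$. We write $C_{\rm SMS}(W,r)$ for the supremum under the further constraint
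$$\limsup_n\frac1n\sum_iH(L_i)\le r .$$

An *additive subchannel* of $W$ consists of a space $G=\mathbb F_p^l$ with $p$ prime and $l\ge0$, maps $\xi_i:G\to\mathcal X_i$, and a channel $V$ from $G$ to $\mathcal Y$, such that
$$W_{\xi_1(g_1),\dots,\xi_c(g_c)}=V_{g_1+\dots+g_c}\quad\text{for all }g_1,\dots,g_c\in G. \tag{7}$$
Let $I(V)$ be the mutual information of $V$ under the uniform input. We define
$$C_{\rm add}(W):=\max I(V),$$
where the maximum runs over all additive subchannels.

This is a finite search. If $\xi_i(g)=\xi_i(g')$, then $V$ is invariant under translation by $g-g'$. The translations that preserve $V$ form a subspace. Restricting to a complement keeps $I(V)$ and makes every $\xi_i$ injective. Hence we may assume $|G|\le\min_i|\mathcal X_i|$.

A symmetric channel in the sense of [1] satisfies (7) with identity maps. In general, $V$ need not have any symmetry.

**Theorem 1.** For every MAC $W$ with finite input alphabets, there are $K$ and $\alpha\in(0,1]$ such that
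$$C_{\rm add}(W)\le C_{\rm SMS}(W,r)\le C_{\rm add}(W)+Kr^\alpha\qquad(r\ge0).$$
In particular, $C_{\rm SMS}(W,0)=C_{\rm add}(W)$. The lower bound holds with deterministic encoders and zero leakage. The upper bound holds even if the leakage in (6) is only required to be $o(n)$.

Let $C_i$ be the largest capacity of the channel from $A_i$ to the receiver when the other inputs are fixed. The converse for symmetric channels in [1] is the bound $C_{\rm SMS}(W)\le C_i$.

**Theorem 2.** For every MAC $W$ with finite input alphabets, there are $K$ and $\alpha\in(0,1]$ such that
$$C_{\rm SMS}(W)\le C_{\rm add}(W)+K\Big(\sum_{i=1}^c\big(C_i-C_{\rm SMS}(W)\big)\Big)^\alpha .$$
Hence, if $C_1=\dots=C_c=C$, then $C_{\rm SMS}(W)=C$ if and only if $C_{\rm add}(W)=C$.

Both converses come from the next inequality, which assumes neither decodability nor secrecy.

**Theorem 3.** For every MAC $W$ with finite input alphabets, there are $K$ and $\alpha\in(0,1]$ such that, for all $n,q,k_n$ and all encoders,
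$$\frac1nI(S;\mathbf Y)\le C_{\rm add}(W)+K\Big(\frac1nI(\vec{\mathbf X};\mathbf Y|S)\Big)^\alpha . \tag{8}$$

*Proof of Theorems 1 and 2.* Fix an additive subchannel. A uniformly random affine map $m\mapsto\Lambda m+e$ from $\mathbb F_p^{k_n}$ to $G^n$ has uniform and pairwise independent codewords. By the usual random coding bound, such maps achieve every rate below $I(V)$ on $V$.

Let $A_1$ apply $\xi_1$ letterwise to $\Lambda M_1+e$, and let every other $A_i$ apply $\xi_i$ to $\Lambda M_i$. The receiver observes $\Lambda S+e$ through $V$. Since $S$ is independent of each proper subset of the messages, the leakage is zero. This proves the lower bound.

Now take a sequence of codes with vanishing error and leakage $o(n)$. Pass to a subsequence whose rates tend to $R$. By Fano's inequality, $R$ is finite and $H(S|\mathbf Y)=o(n)$. Thus $I(S;\mathbf Y)=nR+o(n)$, and
$$I(\vec M;\mathbf Y|S)\le I(M_1,\dots,M_{c-1};\mathbf Y)+H(S|\mathbf Y)=o(n).$$
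It follows that
$$I(\vec{\mathbf X};\mathbf Y|S)=I(\vec{\mathbf X};\mathbf Y|\vec M)+o(n). \tag{9}$$
The right side is at most $\sum_iH(L_i)+o(n)$, so (8) gives Theorem 1.

For Theorem 2, the inputs are independent given $\vec M$. Hence $I(\vec{\mathbf X};\mathbf Y|\vec M)\le\sum_iI(\mathbf X_i;\mathbf Y|\vec M,\mathbf X_{-i})$. Each term satisfies
$$\begin{aligned}0\le I(\mathbf X_i;\mathbf Y|\vec M,\mathbf X_{-i})&=I(\mathbf X_i;\mathbf Y|M_{-i},\mathbf X_{-i})-I(M_i;\mathbf Y|M_{-i},\mathbf X_{-i})\\&\le nC_i-nR+o(n),\end{aligned}$$
because $S$ and $M_{-i}$ determine $M_i$. Substitute this in (9) and (8), and let $R\to C_{\rm SMS}(W)$. The equivalence follows because $C_{\rm add}(W)\le C_{\rm SMS}(W)\le C$. ∎

## IV. Proof of Theorem 3

Let $p$ be the characteristic of $\mathbb F_q$. We regard the message set as an $\mathbb F_p$-vector space $\Gamma$.

**Step (1):** We remove the noise and the scramble variables. The chain rule gives
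$$I(\vec{\mathbf X};\mathbf Y|S)=I(\mathbf Z;\mathbf Y|S)\ge\sum_tI(Z_t;Y_t|Z_{[t-1]},S).$$
Apply (3) to each conditional law of $Z_t$. By Jensen's inequality,
$$\frac1nH(\mathbf Z|S)\le K\Big(\frac1nI(\vec{\mathbf X};\mathbf Y|S)\Big)^{1/2}.$$
Moreover, $H(\mathbf Z|S,\vec L)\le H(\mathbf Z|S)$ and $I(S;\mathbf Y)\le I(S;\mathbf Y|\vec L)\le I(\mathbf Z;\mathbf Y|\vec L)$.

By conditioning on $\vec L$ and using Jensen's inequality again, it suffices to prove the following for deterministic encoders $x_i:\Gamma\to\mathcal X_i^n$:
$$H(\mathbf Z|S)\le\delta n\quad\Longrightarrow\quad\frac1nI(\mathbf Z;\mathbf Y)\le C_{\rm add}(W)+K\delta^{\alpha'}. \tag{10}$$
Here $\alpha'\in(0,1]$ must depend only on $W$. We may assume $0<\delta\le1$. Put
$$\eta=\delta^{1/(3c+1)},\qquad \nu=\lceil\eta^{-3}\rceil,\qquad\epsilon=\sqrt\eta .$$
Write $z(\vec m)\in\mathcal Z^n$ for the value of $\mathbf Z$ when the messages are $\vec m$.

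**Step (2):** We show how the inputs can be recognized from values of $z$ and a bounded amount of advice per coordinate. Fix $t$, and let $P_{i,t}$ be the law of $X_{i,t}=x_{i,t}(M_i)$. Define a pseudometric on $\mathcal X_i$ by
$$\Delta_{i,t}(x,x')=\Pr\{\zeta(x,X_{-i,t})\ne\zeta(x',X_{-i,t})\}.$$

The intervals $(3^{-j}\eta,3^{1-j}\eta]$, $j\ge1$, are disjoint, and there are boundedly many distances. So there is $\rho_t\in[\eta/K,\eta]$ such that no distance lies in $(\rho_t,3\rho_t]$. By the triangle inequality, $\Delta_{i,t}\le\rho_t$ is an equivalence relation on $\mathcal X_i$.

In the same way, choose $\rho'_t\in[\eta/K,\eta]$ such that no equivalence class has probability in $(\rho'_t,3\rho'_t]$. Call a class *heavy* if its probability exceeds $3\rho_t'$. The class of $X_{i,t}$ is heavy except with probability at most $K\eta$.

Fix a most probable letter in each class as its representative. Let $u_{i,t}(m)$ be the representative of the class of $x_{i,t}(m)$. The law of $u_{i,t}(M_i)$ is pointwise at most $|\mathcal X_i|P_{i,t}$. Therefore, when we replace the inputs by their representatives one at a time, each replacement changes $\zeta$ with probability at most $K\rho_t$. Thus
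$$\Pr\{Z_t\ne\zeta(u_{1,t}(M_1),\dots,u_{c,t}(M_c))\}\le K\eta. \tag{11}$$

A *frame* is an array $\mathbf b=(b_{i,j})_{i\in[c],j\in[\nu]}$ of elements of $\Gamma$. It lists $\nu$ messages for each player. At coordinate $t$ we use four notions.

- The *table* of $\mathbf b$ is the array of the $\nu^c$ values $z_t(b_{1,j_1},\dots,b_{c,j_c})$.
- The *row* of a message $m$ of player $i$ against $\mathbf b$ is the array of the $\nu^{c-1}$ values obtained by putting $m$ in place $i$ and entries of $\mathbf b$ in the other places.
- The *dictionary* $\mathrm{Dic}_t(\mathbf b)$ lists, for each $i$, the heavy classes met by $x_{i,t}(b_{i,1}),\dots,x_{i,t}(b_{i,\nu})$, in order of first occurrence. The number of possible dictionaries is bounded independently of $\nu$.
- The frame is *typical* if, for each $i$, the empirical law of these $\nu$ letters is within $\ell_1$-distance $\min(\rho_t,\rho_t')/c$ of $P_{i,t}$.

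By Chebyshev's inequality, a uniformly random frame is atypical at $t$ with probability at most $K/(\nu\eta^2)\le K\eta$.

*Claim.* Suppose $\mathbf b$ is typical at $t$. Its dictionary, its table and the row of $m$ determine whether the class of $x_{i,t}(m)$ is heavy and, if so, which class it is.

To see this, compare the rows of two messages $m,m'$ of player $i$. The fraction of places where they disagree differs from $\Delta_{i,t}(x_{i,t}(m),x_{i,t}(m'))$ by less than $\rho_t$. So the two letters are equivalent exactly when this fraction is at most $2\rho_t$.

The table contains the rows of all $b_{i,j}$, and therefore reveals their partition into classes. A part belongs to a heavy class exactly when it has more than $2\rho_t'\nu$ members, and every heavy class occurs. The dictionary names these parts. Comparing the row of $m$ with their rows proves the claim.

**Step (3):** We construct an approximately additive word. Let $\mathbf a$ be a uniformly random frame, independent of all other variables. For $s\in[c]$ and $m\in\Gamma$, form $\mathbf a^s(m)$ by adding $m$ to all entries of player $s$ and subtracting $m$ from all entries of player $s+1$, where $c+1$ means $1$. Define
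$$w_t(m)=\big(\mathrm{Dic}_t(\mathbf a^s(m)),\,u_{s,t}(m)\big)_{s\in[c]} .$$
This letter lies in a finite set $\mathcal U$ that depends only on the input alphabets. Let $\mathrm{pr}_s:\mathcal U\to\mathcal X_s$ extract the component $u_{s,t}$.

Let $A,B$ be independent and uniform on $\Gamma$. Fix $s$, and put $\mathbf b=\mathbf a^s(A)$ and $\mathbf b'=\mathbf a^s(A+B)$. Let $\Xi$ collect, at all $n$ coordinates,

- the table of $\mathbf b$,
- the rows against $\mathbf b$ of all entries of $\mathbf b'$, and
- the row against $\mathbf b$ of $A+B$ as a message of player $s$.

Thus $\Xi$ consists of at most $(c+2)\nu^c$ words $z(\vec m)$. Each of these tuples $\vec m$ is uniformly distributed on $\Gamma^c$. In each of them, $A$ enters with opposite signs in places $s$ and $s+1$. So $\sum_im_i$ is a function of $(\mathbf a,B)$, and
$$H(z(\vec m)|\mathbf a,B)\le H\big(z(\vec m)\,\big|\,\textstyle\sum_im_i\big)\le\delta n .$$
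Consequently $H(\Xi|\mathbf a,B)\le(c+2)\nu^c\delta n\le K\eta n$.

By the claim, $\Xi$ and $\mathrm{Dic}_t(\mathbf b)$ determine $\mathrm{Dic}_t(\mathbf b')$ and $u_{s,t}(A+B)$, except with probability at most $K\eta$. Apply (2), and sum over $t\in T$ and over $s$. For every $T\subset[n]$ we get
$$H(w_T(A+B)\,|\,w_T(A),B,\mathbf a)\le K\epsilon n .$$
The same bound holds with $A$ and $B$ exchanged. Inequality (5), conditioned on $\mathbf a$, now gives
$$H(w_T(A+B)\,|\,w_T(A),w_T(B),\mathbf a)\le K\epsilon n. \tag{12}$$

**Step (4):** We extend (12) to all linear relations among subset sums. Put $d=\max(c,|\mathcal U|+1,3)$, and add independent uniform messages $M_{c+1},\dots,M_d$. For nonempty $\mathcal I\subset[d]$, define
$$M_{\mathcal I}=\sum_{i\in\mathcal I}M_i,\qquad U^{\mathcal I}_t=w_t(M_{\mathcal I}),\qquad\Theta_t=\big(Z_t,(U_t^{\mathcal I})_{\mathcal I}\big).$$

We identify $\mathcal I$ with its indicator vector in $\mathbb F_p^d$. For a family $\mathcal B$ of subsets, write $U^{\mathcal B}=(U^{\mathcal I})_{\mathcal I\in\mathcal B}$. If $\mathcal B$ is linearly independent, then the $M_{\mathcal I}$ with $\mathcal I\in\mathcal B$ are independent and uniform. The corresponding words $U^{\mathcal I}_T$ are then i.i.d. given $\mathbf a$.

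We call the following pairs $(F,F')$ of subtuples of $\Theta$ *rules*:

- (a) $(\Theta,U^{\mathcal B})$, where $\mathcal B$ is a basis;
- (b) $(U^{\mathcal I},U^{\mathcal B})$, where $\mathcal B$ is linearly independent and its span contains $\mathcal I$;
- (c) $(Z,U^{[c]})$.

We show that every rule satisfies
$$H(F_T|F'_T,\mathbf a)\le K\epsilon n\qquad\text{for all }T\subset[n]. \tag{13}$$

For rule (a) with the basis of singletons, this follows from repeated use of (12), together with (11) and (2). For any basis, the left side equals $H(\Theta_T|\mathbf a)-d\,H(w_T(A)|\mathbf a)$. It is therefore the same for all bases, which settles (a).

For (b) and (c), extend $\mathcal B$ to a basis by a family $\mathcal B'$ of singletons, taking $\mathcal B=\{[c]\}$ in case (c). By (5),
$$H(F_T|U_T^{\mathcal B},\mathbf a)\le H\big(F_T\big|(M_{\mathcal I})_{\mathcal I\in\mathcal B},\mathbf a\big)+H\big(F_T\big|U^{\mathcal B}_T,(M_{\mathcal I})_{\mathcal I\in\mathcal B'},\mathbf a\big).$$
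The first term is zero in case (b), and at most $\delta n\le\epsilon n$ in case (c). The second term is bounded by rule (a). This proves (13).

**Step (5):** We pass to a single coordinate. Let $n'=\lceil\sqrt\epsilon\,n\rceil$, and draw $t_1,\dots,t_{n'}$ independently and uniformly from $[n]$. Put
$$\Omega_j=(\mathbf a,t_1,\dots,t_j,\Theta_{t_1},\dots,\Theta_{t_{j-1}}).$$

Apply (13) with $T=\{t_1,\dots,t_j\}$ and expand by the chain rule. Condition each of the $j$ terms on the full tuples $\Theta$ at the other $j-1$ samples. This can only decrease the terms, and by exchangeability they become equal. Hence
$$H(F_{t_j}|F'_{t_j},\Omega_j)\le\min(K,K\epsilon n/j)\le K\sqrt{\epsilon n/j}.$$
Averaging over $j$ gives, for every rule,
$$\frac1{n'}\sum_{j=1}^{n'}H(F_{t_j}|F'_{t_j},\Omega_j)\le K\epsilon^{1/4}. \tag{14}$$

Next, let $\mathcal B$ be a basis, $\vec t=(t_1,\dots,t_{n'})$ and $T=\{t_1,\dots,t_{n'}\}$. By the chain rule and the independence noted in Step (4),
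$$\sum_j\sum_{\mathcal I\in\mathcal B}H(U^{\mathcal I}_{t_j}|\Omega_j)\le\sum_{\mathcal I\in\mathcal B}H(U_T^{\mathcal I}|\mathbf a,\vec t\,)\le H(\Theta_T|\mathbf a,\vec t\,)=\sum_jH(\Theta_{t_j}|\Omega_j).$$
Combining this with (14) for rule (a), we obtain
$$\frac1{n'}\sum_j\Big[\sum_{\mathcal I\in\mathcal B}H(U^{\mathcal I}_{t_j}|\Omega_j)-H(U^{\mathcal B}_{t_j}|\Omega_j)\Big]\le K\epsilon^{1/4}. \tag{15}$$

For a distribution $P$ of one tuple $\Theta$, define the *defect* $f_p(P)$ as the sum of the following nonnegative terms:

- $\operatorname{err}(F|F')$ for each rule;
- for each basis $\mathcal B$, the $\ell_1$-distance between the law of $U^{\mathcal B}$ and the product of its marginals;
- $\Pr\{Z\ne\zeta(\mathrm{pr}_1U^{\{1\}},\dots,\mathrm{pr}_cU^{\{c\}})\}$.

Now take $j$ uniform on $[n']$, and let $P$ be the conditional law of $\Theta_{t_j}$ given $(j,\Omega_j)$. By (2), (11), (14), (15) and Pinsker's inequality,
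$$\mathbb E f_p(P)\le K\epsilon^{1/8}. \tag{16}$$

To bound the rate, fix $j$ and let $\Omega_j'$ be $\Omega_j$ without $t_j$. Then $I(\Omega_j';\mathbf Y)\le K(j-1)\le K\sqrt\epsilon\,n$. The channel is memoryless and $\Omega_j'-\mathbf Z-\mathbf Y$ is a Markov chain, so
$$I(\mathbf Z;\mathbf Y)\le I(\Omega'_j;\mathbf Y)+\sum_tI(Z_t;Y_t|\Omega'_j).$$
Averaging over $j$, and writing $P_Z$ for the marginal of $Z$, we get
$$\frac1nI(\mathbf Z;\mathbf Y)\le K\sqrt\epsilon+\mathbb E\,J(P_Z). \tag{17}$$

**Step (6):** We compare $P$ with a distribution of defect zero. The next lemma is proved in Appendix B.

**Lemma 2.** If $f_p(P)=0$, then $J(P_Z)\le C_{\rm add}(W)$.

We also use the Łojasiewicz inequality [17, Cor. 2.6.7]. It states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^b\le\kappa|f|$ for some positive integer $b$ and some constant $\kappa$.

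The defect $f_p$ is continuous and semialgebraic on a simplex that depends only on $W$. Its zero set is nonempty, since it contains a point mass. Let $g$ be the Euclidean distance to this zero set. The Łojasiewicz inequality, Lemma 2 and (4) give, for every distribution $P$,
$$J(P_Z)\le C_{\rm add}(W)+Kf_p(P)^\gamma$$
with some $\gamma\in(0,1]$.

The function $f_p$ depends on $p$ only through the list of linearly independent families of subsets of $[d]$. There are finitely many such lists, so $K$ and $\gamma$ can be chosen independently of $p$. By (16), (17) and Jensen's inequality,
$$\frac1nI(\mathbf Z;\mathbf Y)\le C_{\rm add}(W)+K\epsilon^{\gamma/8}.$$
This proves (10), and hence Theorem 3. ∎

**Remark.** Theorem 3 also applies to computation without secrecy. Let $C_{\rm sum}$ be the maximum of $I(\vec X;Y)$ over independent inputs. Reliable codes of rate $R$ satisfy $I(\vec{\mathbf X};\mathbf Y|S)\le n(C_{\rm sum}-R)+o(n)$. Hence finite-field sums can be computed at rates approaching $C_{\rm sum}$ if and only if $C_{\rm add}(W)=C_{\rm sum}$. In this sense, the linear MACs of [5] are essentially the only channels on which computation reaches the sum capacity.

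## V. Gaussian MAC and Other Examples

For achievability we quote [1, Theorem 2] with $c=2$, together with the scramble rates chosen in Step (1) of its proof; see also [2]. Let both input alphabets be $\mathbb F_q^l$. Under uniform inputs, put $I(W)=I(Y;X_1\oplus X_2)$, and suppose that $\lambda>0$ satisfies
$$I(Y;X_1,X_2|X_1\oplus X_2)\le\lambda<I(W).$$
Then, for every $\lambda'>\lambda$, every rate below $I(W)-\lambda$ is achievable with scramble rate at most $\lambda'$ per player. The public random choices in that code can be fixed by averaging. Using the code on only a fraction of the block gives
$$C_{\rm SMS}(W,r)\ge\frac{I(W)-\lambda}{2\lambda}\,r\qquad(0\le r\le2\lambda). \tag{18}$$

### A. Gaussian MAC

Let $Y=\sum_i\mu_i(X_i)+N$, with finite real or complex constellations $\mu_i(\mathcal X_i)$ and Gaussian noise $N$. This covers both examples in [1].

In an additive subchannel, the mean $\sum_i\mu_i(\xi_i(g_i))$ depends only on $\sum_ig_i$. Averaging over $g_2$ shows that $\mu_1(\xi_1(g_1))$ does not depend on $g_1$. Thus $V$ is constant, and Theorem 1 gives
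$$C_{\rm SMS}(W,0)=0$$
for every number of players and every SNR. So every positive rate requires a linear amount of randomness. In the simplest case we can also find the constant.

**Theorem 4.** Let $W_E$ be the channel (1) with $c=2$, inputs in $\{0,1\}$ and a fixed noise variance. For $0\le r\le\log2$,
$$\lim_{E\to\infty}C_{\rm SMS}(W_E,r)=r/2 .$$

*Proof.* As $E\to\infty$, we have $I(W_E)\to\log2$ and $I(Y;X_1,X_2|X_1\oplus X_2)\to\frac12\log2$. So (18) and monotonicity in $r$ give the lower bound.

For the converse, identify $Z$ with the integer $X_1+X_2$. Consider independent bits with means $a,b$, and put $u=a(1-b)$ and $v=(1-a)b$. The bounds $4x(1-x)\le h(x)/\log2\le2\sqrt{x(1-x)}$ from [18] give
$$H(X_1,X_2|Z)=(u+v)\,h\Big(\frac u{u+v}\Big)\le2\sqrt{a(1-a)b(1-b)}\,\log2\le\frac{h(a)+h(b)}4 .$$
Apply this at each coordinate, conditioned on the past inputs of both players. We get
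$$H(\vec{\mathbf X}|\mathbf Z)\le\tfrac14H(\vec{\mathbf X}).$$

A sequence of codes of rate $R$ and randomness rate $r$ has $H(\vec{\mathbf X})\le n(2R+r)+o(n)$. Decodability gives
$$H(M_1|\mathbf X_1)=H(M_1|\mathbf X_1,M_2,\mathbf Y)\le H(S|\mathbf Y)=o(n).$$
Let $\beta_E$ be the maximum of $H(Z|Y)$ over all laws of $Z$. Rounding $Y/E$ and using Fano's inequality shows that $\beta_E\to0$. By secrecy,
$$nR\le H(M_1|\mathbf Y)+o(n)\le H(\vec{\mathbf X}|\mathbf Z)+H(\mathbf Z|\mathbf Y)+o(n)\le\frac n4(2R+r)+n\beta_E+o(n).$$
Hence $R\le r/2+2\beta_E$. ∎

In this limit, the code of [1] has rate $\frac12\log2$ and total scramble rate $\log2$. By Theorem 4, no code reaches that rate with a smaller randomness rate.

### B. Group channels

Let $Y=X_1X_2\cdots X_c$ in a finite group $\mathcal G$, so that $C_i=\log|\mathcal G|$ for all $i$. In an additive subchannel, $V_g$ is a point mass at some $v(g)$. Setting $g_3=\dots=g_c=0$ in (7) gives
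$$v(a+b)=v(a)\,v(0)^{-1}\,v(b).$$
Thus $g\mapsto v(g)v(0)^{-1}$ is a homomorphism. It follows that $C_{\rm add}(W)$ is the logarithm of the largest order of an elementary abelian subgroup of $\mathcal G$.

By Theorem 2, $C_{\rm SMS}(W)=\log|\mathcal G|$ if and only if $\mathcal G$ is elementary abelian. So for finite-field sums, [1, Theorem 1] extends to no other finite group, not even to $\mathbb Z_4$.

### C. AND channel

Theorem 4 might suggest that, on a channel with $C_{\rm add}(W)=0$, each secure bit costs at least a fixed amount of randomness. This is false.

**Theorem 5.** The channel $Y=X_1X_2$ with $X_1,X_2\in\{0,1\}$ satisfies
$$C_{\rm SMS}(W,0)=0,\qquad\lim_{r\downarrow0}\frac{C_{\rm SMS}(W,r)}r=\infty .$$
Hence Theorem 1 does not hold with $\alpha=1$ in general.

For the first equality, a nontrivial additive subchannel with injective maps would have $G=\mathbb F_2$. Each output would then occur twice in the $2\times2$ table of the channel, whereas $0$ occurs three times. The limit is proved in Appendix C.

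## VI. Conclusion

For every MAC with finite input alphabets, the secure modulo sum capacity under sublinear local randomness is attained by an affine code on an additive subchannel. For players with equal single-user capacities, such a subchannel is also the only way to reach the single-user bound. We have not determined the best exponent $\alpha$, the value of $C_{\rm SMS}(W,r)$ for general $r>0$, or when $C_{\rm SMS}(W)=\min_iC_i$ holds for unequal $C_i$.

## Appendix A. Proof of Lemma 1

We may assume $|\mathcal Z|\ge2$. Let $\theta>0$ be the least $\ell_1$-distance between distinct elements of $\mathcal Z$, and put $\bar z=\sum_zQ(z)z$. Pinsker's inequality and the triangle inequality give
$$J(Q)\ge\frac12\sum_zQ(z)\|z-\bar z\|_1^2\ge\frac18\sum_{z,z'}Q(z)Q(z')\|z-z'\|_1^2\ge\frac{\theta^2}8\big(1-\max_zQ(z)\big).$$
Together with (2), this proves (3).

Put $\beta=\frac12\|Q-Q'\|_1$. Both $Q$ and $Q'$ are mixtures that contain a common distribution $Q_0$ with weight $1-\beta$. Conditioning on the mixture index shows that
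$$0\le J(Q)-(1-\beta)J(Q_0)\le h(\beta)+\beta\log|\mathcal Z|,$$
and likewise for $Q'$. This proves (4).

Finally, $A$ and $B$ remain independent given $(A',B')$. Hence
$$I(F;A|A',B')\le I(F;A|A',B)\le H(F|A',B),$$
which is (5). ∎

## Appendix B. Proof of Lemma 2

The construction of the group is classical; compare [11], [12] and [13, Prop. 6]. So is the use of subset sums to detect the characteristic. We give the details.

Since the defect is zero, every rule is an exact functional dependence, and linearly independent families index independent variables. In particular, the support of $(U^{\{i\}})_{i\in[d]}$ is a product $\mathcal A_1\times\dots\times\mathcal A_d$, and $\Theta$ is a function on this product. Let $\Phi$ be the function $U^{[d]}$, and let $G$ be its range.

The set $[d]$ and the singletons other than $\{i\}$ form a basis. So $\Phi$ is independent of the arguments other than the $i$-th, and together with them it determines the $i$-th. Hence $\Phi$ is a bijection onto $G$ in each argument separately.

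Fix a point of the product, and call its image $0$. Relabel each $\mathcal A_i$ by $G$ through this bijection, with the other arguments held at the fixed point. Then
$$\Phi(0,\dots,0,g,0,\dots,0)=g \tag{19}$$
for every position of $g$.

Let two tuples agree outside $\mathcal I$. By the rules (b), they have the same $\Phi$ exactly when they have the same $U^{\mathcal I}$. Also, $U^{\mathcal I}$ depends only on the entries in $\mathcal I$. Therefore *a change of some entries that preserves $\Phi$ for one choice of the remaining entries preserves it for every choice.*

Define $a+b=\Phi(a,b,0,\dots,0)$. By (19) and this principle, two operations preserve $\Phi$: exchanging an entry with a zero entry, and replacing the first two entries $(a,b)$ by $(a+b,0)$. Repeating them gives
$$\Phi(g_1,\dots,g_d)=(\cdots(g_1+g_2)+\cdots)+g_d .$$
We now omit trailing zeros. Addition is commutative, because
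$$\Phi(a,b,0)=\Phi(0,b,a)=\Phi(b,0,a)=\Phi(b,a,0).$$
It is associative, because $\Phi(0,b,e)=\Phi(0,b+e,0)$ implies $\Phi(a,b,e)=\Phi(a,b+e,0)$. It has identity $0$ and is cancellative. Thus $G$ is a finite abelian group.

Write $g_i$ for the relabelled variable $U^{\{i\}}$. Setting the entries outside $\mathcal I$ to zero shows that $U^{\mathcal I}$ and $\sum_{i\in\mathcal I}g_i$ determine each other. The total sum is independent of $(g_j)_{j\ne i}$, which has full support. So the law of $g_i$ is translation invariant, and hence uniform.

Suppose that $G$ is nontrivial, and let $\ell$ be a prime dividing $|G|$. Then $\ell+1\le|\mathcal U|+1\le d$. For $j\in[\ell+1]$, put
$$\mathcal I_j=[\ell+1]\setminus\{j\},\qquad\sigma=g_1+\dots+g_{\ell+1},\qquad\sigma_j=\sigma-g_j .$$
Then $\sum_j\sigma_j=\ell\sigma$. The $(\ell+1)\times(\ell+1)$ incidence matrix of the sets $\mathcal I_j$ has determinant $\pm\ell$.

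If $\ell\ne p$, the $\sigma_j$ are independent and uniform, so $\ell\sigma$ is uniform on $G$. This is impossible, because $G$ has an element of order $\ell$.

Hence $\ell=p$. Now $\mathcal I_{p+1}$ lies in the span of $\mathcal I_1,\dots,\mathcal I_p$, while $\mathcal I_1,\dots,\mathcal I_p,[p+1]$ are linearly independent. So $p\sigma$ is both a function of $(\sigma_1,\dots,\sigma_p)$ and independent of it. It is therefore constant, which gives $pG=0$.

In all cases $G\cong\mathbb F_p^l$ with $l\ge0$. Let $\xi_i$ be $\mathrm{pr}_i$ under the relabelling. The last term of the defect gives $Z=\zeta(\xi_1(g_1),\dots,\xi_c(g_c))$. Rule (c) makes this a function of $g_1+\dots+g_c$. So (7) holds, and $J(P_Z)=I(V)\le C_{\rm add}(W)$. ∎

## Appendix C. Proof of the Limit in Theorem 5

As in [16], we use the fact that two balls that barely overlap locate the midpoint of their centers. We also thin out the tested points, so that the shape of the overlap reveals little else.

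Fix a prime $p>e^6$ and let $l\to\infty$. Identify $\mathbb F_p^l$ with $\{0,\dots,p-1\}^l\subset\mathbb R^l$. Let $A,B$ be independent and uniform on this set, and put $S=A+B\bmod p$. Define
$$D=\|A-B\|_2^2,\qquad\tau=\tfrac14\log l,\qquad\varphi(j)=\Pr\{D<j\tau\}.$$

*Choice of the radius.* We have $\varphi(0)=0$, and $\varphi(j)=1$ for $j\ge j_1:=\lceil lp^2/\tau\rceil$. Take the largest integer $j\ge0$ with $\varphi(j)\le\varphi(j+1)/p$. Put $D_0=j\tau$ and $\pi_0=\varphi(j+1)$. By maximality,
$$\pi_0\ge p^{-j_1}=e^{-o(l)},\qquad\Pr\{D<D_0\}\le\pi_0/p .$$

Let $\mathcal L$ be the intersection of the two balls of squared radius $D_0+l$ centered at $2A$ and $2B$. A point $A+B+v$ lies in $\mathcal L$ exactly when
$$\|v\|^2+2|\langle v,A-B\rangle|\le D_0+l-D .$$
If $D\ge D_0$, then $\mathcal L$ lies in the ball of radius $\sqrt l$ around $A+B$.

If $D<D_0+\tau$, then $\mathcal L$ contains all points with $\|v\|^2\le l-\tau-2$ and $|\langle v,A-B\rangle|\le1$. For large $l$, the ball given by the first condition has at least $\frac13l^{-1/8}$ times the volume of a ball of radius $\sqrt l$. A one-dimensional marginal of its uniform law is symmetric and unimodal with variance below $1$. By Chebyshev's inequality and unimodality, it gives $[-s,s]$ mass at least $3s/8$ for $s\le2$. Since $\|A-B\|\le p\sqrt l$, the volume of $\mathcal L$ is then at least $l^{-5/8}/(8p)$ times that of a ball of radius $\sqrt l$.

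*Choice of the tested points.* Take a homogeneous Poisson process whose mean count in a ball of radius $\sqrt l$ is $l^{3/4}$. Restrict it to a bounded region that contains all possible sets $\mathcal L$.

A given ball of radius $\sqrt l$ holds more than $l$ points with probability at most $(el^{-1/4})^l$, and $A+B$ has at most $(2p)^l$ values. When $D<D_0+\tau$, the set $\mathcal L$ is missed with probability at most $\exp(-l^{1/8}/(8p))$. By the union bound and Markov's inequality, for large $l$ there is a finite set $\mathcal C$ with two properties:

1. The ball of radius $\sqrt l$ around each possible $A+B$ contains at most $l$ points of $\mathcal C$.
2. $\Pr\{\mathcal C\cap\mathcal L=\emptyset,\ D<D_0+\tau\}\le\pi_0/4$.

Use the AND channel once for each $y\in\mathcal C$. A player with input $a$ sends $1$ exactly when $\|2a-y\|^2\le D_0+l$. This requires no randomness. It realizes a MAC $W'$ with inputs in $\mathbb F_p^l$ and output $Y=\mathcal C\cap\mathcal L$.

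*Information quantities.* Put $\Psi=2$ if $D<D_0$. Put $\Psi=1$ if $D\ge D_0$ and $Y\ne\emptyset$. Otherwise put $\Psi=0$, in which case $Y=\emptyset$. With $\pi_1=\Pr\{\Psi=1\}$, we have
$$\pi_1\ge\pi_0/2,\qquad\Pr\{\Psi=2\}\le2\pi_1/p,\qquad H(\Psi)\le2\pi_1\log(e/\pi_1)=o(\pi_1l).$$

Given $S$ and $\Psi=1$, there are at most $2^l$ values of $A+B$. By property 1, each of them allows at most $2^l$ values of $Y$. Given $S$ and $\Psi=2$, the output is a function of $A$. Hence, for large $l$,
$$I(Y;A,B|S)=H(Y|S)\le H(\Psi)+2\pi_1l\log2+\frac{2\pi_1}p\,l\log p\le3\pi_1l .$$

Given $Y$ and $\Psi=1$, the integer point $A+B$ is within distance $\sqrt l$ of a known point. The number of such integer points is at most the volume of a ball of radius $\frac32\sqrt l$. That volume is at most $(\frac32\sqrt{2\pi e})^l\le e^{2l}$. So, for large $l$,
$$I(W')\ge l\log p-H(S|Y,\Psi)-H(\Psi)\ge\pi_1l(\log p-3).$$

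Apply (18) to $W'$ with $\lambda=3\pi_1l$. Passing from $W'$ to the AND channel divides both the message rate and the randomness rate by $|\mathcal C|$. Therefore
$$\frac{C_{\rm SMS}(W,r)}r\ge\frac{\log p-6}6$$
for all sufficiently small $r>0$. Since $p$ can be arbitrarily large, the ratio tends to infinity. ∎
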